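\documentclass[twocolumn,nofootinbib,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fgl}{\mathfrak{gl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Lie}{Lie}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Few-body generators for all quantum gates with rotational and permutational equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

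\begin{abstract}
Park and Park showed that every unitary commuting with global $\SU(2)$ rotations and with the permutations of $N$ blocks of $b$ qubits is the exponential of a twirled linear combination of qubit permutations. That generator, however, may couple all $bN$ qubits at once. We prove that interactions of bounded size suffice. With $2\lceil 3b/2\rceil$ ancilla qubits, every such unitary is exactly a product of gates generated by twirled transpositions. Without ancillas, gates coupling a number of blocks independent of $N$ give every such unitary up to one phase per symmetry sector, and for $b\ge2$ these phases cannot all be obtained with fewer than $N$ blocks. For the two-qubit blocks of the HyQuRP architecture we find the exact threshold: four-block gates suffice for every $N$, while three-block gates fail for every $N\ge6$.
\end{abstract}

\maketitle

\section{Introduction}

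Building the symmetries of a task into a model is a standard way to reduce what the model has to learn. In quantum machine learning, this is done with circuits whose gates commute with a representation of the symmetry group~\cite{larocca,meyer,nguyen}. Point clouds and molecules call for two symmetries at once: spatial rotations and relabelings of the points.

Park and Park~\cite{park} combined the two by assigning a block of qubits to each point and permuting whole blocks. Their main theorem (Theorem~4 of Ref.~\cite{park}) says that a unitary $Q$ on $n$ qubits commutes with $\SU(2)$ and with a subgroup $H\le\Sym_n$ precisely when
\begin{equation}\label{eq:source}
Q=\exp(\mathcal T_H[A]),
\end{equation}
where $\mathcal T_H$ is the twirl over $H$ and $A$ is a skew-Hermitian linear combination of qubit permutations. Such a $Q$ is called dual-equivariant. Their classifier HyQuRP uses blocks of two qubits.

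The permutations in $A$ can involve every qubit, whereas hardware supplies few-body interactions. Under a symmetry, few-body gates need not generate all symmetric unitaries~\cite{marvian}. What they do generate on qubits is known for rotations alone~\cite{kempe,marin,mlh} and for permutations alone~\cite{albertini,kazi}. In each case the gates used break the other symmetry, so these results do not say which dual-equivariant unitaries a dual-equivariant circuit can reach.

In this paper, we strengthen Eq.~\eqref{eq:source} for the groups that permute $N$ blocks of $b$ qubits. Our contributions are the following.
\begin{itemize}
\item With $2\lceil3b/2\rceil$ ancillas, every dual-equivariant unitary is exactly a product of gates of the form~\eqref{eq:source} in which $A$ is a multiple of a \emph{single transposition} (Theorem~\ref{thm:exchange}). For pairs, six ancillas serve any number of points.
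\item Without ancillas, and up to phases on the symmetry sectors, four-block gates suffice for pairs. Three-block gates fail for every $N\ge6$ (Theorem~\ref{thm:pair}).
\item For arbitrary $b$, gates on $2(b+1)^4$ blocks suffice in the same sense, for every $N$ (Theorem~\ref{thm:general}).
\end{itemize}

\section{Preliminaries}

This section fixes notation and collects the standard facts that we use.

\subsection{Dual-equivariant operators}

Let $G=\SU(2)$, $V=(\mathbb C^2)^{\otimes b}$ and $W=V^{\otimes N}$. We write $\Pi$ for the action of qubit permutations and $D_j$ for the spin-$j$ representation of $G$. Unless stated otherwise, $H\cong\Sym_N$ permutes the $N$ blocks rigidly, and
\begin{equation}
\mathcal T_H[x]=\frac1{|H|}\sum_{h\in H}\Pi(h)\,x\,\Pi(h)^\dagger .
\end{equation}
Let $\A$ be the algebra of operators on $W$ that commute with $G$ and $H$. Schur--Weyl duality gives
\begin{equation}
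\A\cong\bigoplus_{\lambda,J}\End(M_{\lambda,J}),\quad
M_{\lambda,J}=\Hom_G(D_J,\mathcal V^\lambda),
\end{equation}
where $\mathcal V^\lambda$ is the irreducible $\fgl(V)$-module with highest weight $\lambda\vdash N$. We call the nonzero $M_{\lambda,J}$ \emph{sectors}, and the central unitaries of $\A$ \emph{sector phases}.

Let $\A_{\le k}$ be the span of the $\mathcal T_H[\Pi(\sigma)]$ for which $\sigma$ moves qubits of at most $k$ blocks. Equivalently, it is spanned by the twirls of $G$-invariant operators supported on at most $k$ blocks. A \emph{$k$-block gate} is $e^{ix}$ with $x\in\A_{\le k}$ Hermitian.

\subsection{Semi-universality}

Write $\Lie(\mathcal S)$ for the complex Lie algebra generated by $\mathcal S$. If $\mathcal S$ consists of Hermitian operators, the finite products of gates $e^{i\theta x}$, $x\in\mathcal S$, form the connected Lie group whose Lie algebra is the skew-Hermitian part of $\Lie(\mathcal S)$~\cite{js}.

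In the terminology of Refs.~\cite{hlm,kazi}, $k$-block gates are \emph{semi-universal} if
\begin{equation}
\Lie(\A_{\le k})\supseteq\bigoplus_{\lambda,J}\fsl(M_{\lambda,J}).
\end{equation}
Every dual-equivariant unitary is then a finite product of $k$-block gates times a sector phase. Since $\fsl(M)$ is simple, a Lie ideal of $\A$ contains $\fsl(M)$ as soon as one of its elements is nonscalar on $M$.

\subsection{Collective operators}

Let $\g=\fgl(V)$. For $x\in\g$, let $\hat x=\sum_\ell x_\ell$ be the sum of its copies on the $N$ blocks. The map $x\mapsto\hat x$ extends to a representation $\pi$ of the enveloping algebra $U=U(\g)$. Let $U_k$ be the span of products of at most $k$ elements of $\g$.

The product $\hat x_1\cdots\hat x_k$ is the sum over all placements of $x_1,\dots,x_k$ on distinct blocks, plus twirled terms supported on fewer blocks. Induction on $k$ and averaging over $G$ therefore give
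\begin{equation}\label{eq:filtration}
\pi(U_k^G)=\A_{\le k},\qquad \pi(U^G)=\A .
\end{equation}
By the Poincar\'e--Birkhoff--Witt theorem, the graded algebra associated with $U^G$ is the ring of polynomial invariants $\Pol=S(\g)^G$. On leading terms, products in $U^G$ become products in $\Pol$. Commutators become Poisson brackets, defined by $\{x,y\}=[x,y]$ on $\g$ and the Leibniz rule.

\section{Theory of few-body dual-equivariant circuits}

We first identify two things that few-body gates cannot do. We then prove semi-universality for every block size and find the exact threshold for pairs. The propositions of this section are proved in Appendix~\ref{app:proofs}.

\subsection{Constraints imposed by locality}

The first constraint is the phase obstruction of Refs.~\cite{marvian,mlh}, adapted to our setting.

\begin{observation}\label{obs:phase}
If $b\ge2$ and $k<N$, products of $k$-block gates are not dense in the dual-equivariant unitaries.
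\end{observation}

\begin{proof}
There are $\lfloor bN/2\rfloor+1$ projectors $P_J$ onto total spin $J$. Their partial traces onto $k$ blocks commute with $G$ and $\Sym_{bk}$, so they lie in a space of the smaller dimension $\lfloor bk/2\rfloor+1$. These matrices are rational. Hence there are integers $c_J$, not all zero, with $\sum_Jc_J\Tr(P_Jx)=0$ for all $x\in\A_{\le k}$. The continuous character $Q\mapsto\prod_J\det(Q|_{P_JW})^{c_J}$ equals $1$ on all $k$-block gates, but not on all $e^{i\theta P_J}$.
\end{proof}

The second constraint shows that Eq.~\eqref{eq:source} has no few-body version for arbitrary subgroups.

\begin{observation}\label{obs:H}
For $N\ge2$ pairs of qubits, let $H'$ consist of the products of an even number of swaps within pairs. Some unitary commuting with $G$ and $H'$ cannot be implemented by $H'$-twirled interactions that touch fewer than $N$ pairs, even with ancillas fixed by $H'$.
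\end{observation}

\begin{proof}
Such a twirl commutes with $H'$ and with the swap of an untouched pair, hence with every swap within a pair. The all-singlet state and a spin-zero state with all pairs in triplets are both fixed by $G$ and $H'$. The unitary that exchanges them and fixes their orthogonal complement commutes with $G$ and $H'$, but not with a single swap.
\end{proof}

\subsection{General block size}

A \emph{step} from $j$ to $j'$ is an element of $(\g\otimes\Hom(D_j,D_{j'}))^G$, that is, an invariant matrix with entries in $\g$. Steps can be multiplied as matrices over $S(\g)$ or over $U$. A product that starts and ends at spin $0$ is a scalar invariant. The next proposition says that the intermediate spins can be kept bounded, however long the product is.

\begin{proposition}\label{pro:walk}
Both $\Pol$ and $U^G$ are spanned by $1$ and the products $X_k\cdots X_1$, where $X_r$ is a step from $j_{r-1}$ to $j_r$, $j_0=j_k=0$, and all $j_r\in\{0,1,\dots,b\}$.
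\end{proposition}

To pass from associative to Lie generation, we use the tensor-square method of Refs.~\cite{zz,zzsb}.

\begin{theorem}\label{thm:general}
If $\Pol$ is generated in degrees at most $\beta$, then $2\beta$-block gates are semi-universal for every $N$. One may take $\beta=(b+1)^4$.
\end{theorem}

\begin{proof}
Put $\Delta x=x\otimes1+1\otimes x$ and $x^-=x\otimes1-1\otimes x$. As $x,y$ run over homogeneous generators of $\Pol$, the swap-invariant part of $\Pol\otimes\Pol$ is generated by the $\Delta x$ and the
\begin{equation}
x^-y^-=2\Delta(xy)-\Delta x\,\Delta y .
\end{equation}
By induction on the degree, $\Delta(U^G_{2\beta})$ generates the swap-invariant part of $U^G\otimes U^G$. Thus, with $\fl=\Lie(\A_{\le2\beta})$, the associative algebra generated by $\Delta\fl$ contains $\Delta\A$.

Choose a Hermitian basis $\{x_a\}$ of $\fl$, orthonormal for the trace form. The operator $\sum_ax_a\otimes x_a$ commutes with $\Delta\fl$, and hence with $\Delta\A$. For $y\in\A$ this reads
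\begin{equation}
\sum_a[y,x_a]\otimes x_a+\sum_ax_a\otimes[y,x_a]=0 .
\end{equation}
Projecting the first factor onto $\fl^\perp$ shows that $[y,x_a]\in\fl$. So $\fl$ is a Lie ideal of $\A$. It generates $\A$ associatively, so it is nonscalar on every sector of dimension at least two. This proves semi-universality.

For the value of $\beta$, view steps as matrices on $D_0\oplus D_1\oplus\dots\oplus D_b$, a space of dimension $d=(b+1)^2$. By Proposition~\ref{pro:walk}, $\Pol$ is spanned by traces of words in steps, and every such trace is invariant. Razmyslov's theorem~\cite{razmyslov} states that, in characteristic zero, traces of words in $d\times d$ matrices are polynomials in the traces of words of length at most $d^2$.
\end{proof}

\subsection{The threshold for pair blocks}

Now let $b=2$. Take the basis of $V$ formed by the singlet $\ket0$ and the Cartesian triplet $\ket1,\ket2,\ket3$, with matrix units $E_{ij}$. With indices in $\{1,2,3\}$, set
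\begin{equation}
\begin{gathered}
z=E_{00},\qquad a_i=E_{i0},\qquad \bar a_i=E_{0i},\\
R_{ij}=\tfrac12(E_{ij}+E_{ji}),\qquad
L_k=-i\sum_{i',j}\epsilon_{ki'j}E_{i'j}.
\end{gathered}
\end{equation}
We omit hats on these operators. Thus $z$ counts singlets and $L$ is the total spin. By the first fundamental theorem for $\mathrm{SO}(3)$~\cite{weyl,spencer}, $\Pol$ is generated by
\begin{equation}\label{eq:fft}
z,\quad \Tr R^m,\quad u\cdot R^mv,\quad \det(R^iu,R^jv,R^kw),
\end{equation}
where $u,v,w\in\{a,\bar a,L\}$. The determinants of degrees five and six turn out to be obtainable from commutators.

\begin{proposition}\label{pro:assoc}
For $b=2$, the space $\A_{\le4}$ generates $\A$ as an associative algebra.
\end{proposition}

Under the $\fgl_3$ acting on the triplet, $\mathcal V^\lambda$ is the multiplicity-free sum of the modules $\mathcal V^\mu$ whose highest weight \emph{interlaces} $\lambda$~\cite{gw}:
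\begin{equation}
\lambda_1\ge\mu_1\ge\lambda_2\ge\mu_2\ge\lambda_3\ge\mu_3\ge\lambda_4 .
\end{equation}
On $\mathcal V^\mu$ we have $z=N-|\mu|$. The spins in $\mathcal V^\mu$ are given by Elliott's rule~\cite{elliott}, stated in Appendix~\ref{app:branch}. In particular, spin $0$ occurs exactly when $\mu_1,\mu_2,\mu_3$ have the same parity.

\begin{proposition}\label{pro:branch}
Let $b=2$ and $M_{\lambda,J}\ne0$.

(i) Some $\mu$ interlacing $\lambda$ contains spin $J$ exactly once and satisfies $\mu_1\in\{\lambda_1,\lambda_2\}$ or $\mu_3=\lambda_3$.

(ii) If $z$ is scalar on $M_{\lambda,J}$, then $\dim M_{\lambda,J}=1$.
\end{proposition}

\begin{theorem}\label{thm:pair}
Let $b=2$.

(a) Four-block gates are semi-universal for every $N$.

(b) For every $N\ge6$, some dual-equivariant unitary is at operator-norm distance at least $\sqrt2$ from every product of three-block gates and sector phases.
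\end{theorem}

\begin{proof}
(a) Decompose $\fl=\Lie(\A_{\le4})$ into the spaces $\fl_\alpha=\{x\in\fl:[z,x]=\alpha x\}$, and define
\begin{equation}
\begin{aligned}
\fk&=\sum_{\alpha\ne0}\bigl(\fl_\alpha+[\fl_\alpha,\fl_{-\alpha}]\bigr),\\
\fn&=\{y\in\A:[y,\fk]\subseteq\fk\}.
\end{aligned}
\end{equation}
Then $\fk$ is an ideal of $\fl$, and $\fn$ is a Lie algebra that contains $\fl$ and is closed under adjoints. We will show that $\fn=\A$.

\emph{A commutative algebra inside $\fn$.} Let $x\in\fl_\alpha$ with $\alpha\ne0$. Since $z^2\in\fl$ and $[z^2,x]=2\alpha zx-\alpha^2x$, we have $z\fl_\alpha\subseteq\fl_\alpha$. If $y\in\A_{\le3}$ commutes with $z$, then $y$ and $zy$ lie in $\fl_0$, and
\begin{equation}
[zy,x]=z[y,x]+\alpha xy .
\end{equation}
Hence $xy$, and with it $yx$, lies in $\fl_\alpha$. So every $\fl_\alpha$ with $\alpha\neq0$ is a bimodule over the associative algebra generated by such $y$. By the Jacobi identity, that algebra lies in $\fn$.

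In particular, $\fn$ contains the commutative algebra $\Gamma$ generated by $L\cdot L$ and the Casimir elements of $\fgl_3$ and $\fgl_4$ of degree at most three. We read off their eigenvalues from the Harish-Chandra isomorphism~\cite{gw}. Those for $\fgl_3$ determine $\mu$. Those for $\fgl_4$ are the symmetric polynomials of degree at most three in the numbers $\lambda_i-i$, so they determine
\begin{equation}
\Phi_\lambda(t)=\prod_{i=1}^4(t-\lambda_i+i)
\end{equation}
up to its constant term.

\emph{A rank-one projector in each sector.} We prove $\End(M_{\lambda,J})\subseteq\fn$ by induction on $\Phi_\lambda(0)$, in increasing order. Choose $\mu$ as in Proposition~\ref{pro:branch}(i), and let $e'\in\Gamma$ be the joint eigenprojector for the eigenvalues belonging to $(\lambda,\mu,J)$. Its component on $M=M_{\lambda,J}$ is a rank-one projector $e=\ket v\bra v$. Its other components lie on sectors $M_{\lambda',J}$ for which $\mu$ interlaces $\lambda'$ and $\Phi_{\lambda'}=\Phi_\lambda+c$ with $c\ne0$.

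Suppose that $c>0$. The two quartics have the same three critical points, and these separate the four roots of each. Monotonicity between critical points gives
\begin{equation}
\lambda_1'<\lambda_1,\qquad\lambda_2'>\lambda_2,\qquad\lambda_3'<\lambda_3 .
\end{equation}
Our $\mu$ cannot interlace such a $\lambda'$. Thus $c<0$, the other components lie in $\fn$ by induction, and $e\in\fn$.

\emph{From the projector to the sector.} Let $K=\{u\in M:\ket u\bra v\in\fn\}$, which contains $v$. For $x\in\fn$ and $u\in K$, put $y=[x,\ket u\bra v]\in\fn$. The component of $y$ on which $[e,\cdot\,]$ has eigenvalue $1$ also lies in $\fn$, and it equals
\begin{equation}
(1-e)ye=(1-e)\bigl(x-\bra vx\ket v\bigr)\ket u\bra v .
\end{equation}
Hence $xu\in K$. Since $\A_{\le4}\subseteq\fn$, Proposition~\ref{pro:assoc} gives $K=M$. Taking adjoints and using
\begin{equation}
[\ket u\bra v,\ket v\bra w]=\ket u\bra w-\langle w|u\rangle e,
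\end{equation}
we obtain $\End(M)\subseteq\fn$. This completes the induction.

So $\fk$ is a Lie ideal of $\A$. If $\dim M\ge2$, then $z$ is nonscalar on $M$ by Proposition~\ref{pro:branch}(ii). As $\fl$ acts irreducibly on $M$, some $x\in\fl_\alpha$ with $\alpha\neq0$ is nonzero on $M$. It does not commute with $z$ there, so it is nonscalar. Therefore $\fsl(M)\subseteq\fk\subseteq\fl$.

(b) Let $F=(-1)^z$, the product of the swaps within all pairs. Conjugation by $F$ changes the signs of $a$ and $\bar a$ and fixes $z,R,L$. Consider an $F$-odd product of invariants from Eq.~\eqref{eq:fft} with total degree at most three. If it contains no $L$, it has an odd number of vector factors. It is then $\det(u,v,w)$ with $u,v,w\in\{a,\bar a\}$, which is zero.

Every odd element of $\Pol$ of degree at most three is therefore $\sum_kX_kL_k$. By averaging, $X$ may be taken to be odd and to transform as a vector. We lift $X$ to $U$ by symmetrization, keep $L_k$ on the right, and induct on the degree. This shows that the odd part of $U_3^G$ lies in $\sum_kUL_k$, and so annihilates all states of total spin zero. Hence three-block gates commute with $F$ on every $M_{\lambda,0}$, as do sector phases.

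For $N\ge6$, both $(2,2,0)$ and $(3,1,1)$ interlace $\lambda=(N-3,2,1,0)$, and both contain spin $0$. They give unit vectors $v,v'\in M_{\lambda,0}$ with $z=N-4$ and $z=N-5$. Choose a dual-equivariant unitary $Q$ with $Qv=v'$. Every product $C$ of three-block gates and sector phases has $Cv\perp v'$, so $\|C-Q\|\ge\sqrt2$.
\end{proof}

\subsection{Example}

Expanding in traceless operators on distinct blocks gives $\A_{\le k}\cong\bigoplus_{d\le k}S^d(\fsl(V))^G$ for all $N\ge k$. The dimension of $\A_{\le k}$ is thus that of the full algebra at $N=k$. For pairs, Ref.~\cite{park} finds $26$ at $N=3$ and $84$ at $N=4$. Theorem~\ref{thm:pair} says that the $84$ generators of the four-point model, twirled over $N$ points, are semi-universal for every $N$, while the $26$ of the three-point model are not.

The parity $F$ also affects HyQuRP itself. Its input state is $\bigotimes_\ell(E(\mathbf p_\ell)\otimes I)\ket0$, where $E(\mathbf p)=e^{i\mathbf p\cdot\vec\sigma/\Theta}$ and $\ket0$ is the singlet. Its generators $P_k^\pm$ sum the $k$-cycles through one qubit from each of $k$ distinct pairs. In $P_k^-$, each use of a second qubit carries a factor $-1$. Its observables are $(\vec\sigma_{2i}\pm\vec\sigma_{2i+1})\cdot(\vec\sigma_{2j}\pm\vec\sigma_{2j+1})$, with equal signs in the two factors.

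\begin{observation}\label{obs:mirror}
For all depths and parameters, HyQuRP gives the same output on a point cloud and on its mirror image.
\end{observation}

\begin{proof}
The observables and $P_k^+$ commute with $F$, and $FP_k^-F=(-1)^kP_k^-$. In the Pauli expansion of a $k$-cycle, the coefficients are proportional to traces of products of $k$ Pauli or identity matrices. The alternating sum in $P_k^-$ removes all terms with an identity factor, and the sum over orderings symmetrizes the remaining traces. Since $\Tr(\mathbf v\cdot\vec\sigma)^k=0$ for odd $k$, we get $P_k^-=0$ for odd $k$. So the circuit commutes with $F$.

The swap sends $(E(\mathbf p)\otimes I)\ket0$ to $-(E(-\mathbf p)\otimes I)\ket0$. The output is therefore invariant under $\mathbf p_\ell\mapsto-\mathbf p_\ell$, and every reflection is this map followed by a rotation.
\end{proof}

\section{Method: exact synthesis from exchange gates}

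A small ancilla register removes both the phase constraint and the need for many-body interactions. The ancillas are fixed by $H$ and rotate with the data under $G$.

\begin{theorem}\label{thm:exchange}
Let $b,N\ge1$ and $s=\lceil3b/2\rceil$. Adjoin $2s$ ancilla qubits in a product $\ket\chi$ of $s$ singlets. A unitary $Q$ on $W$ is dual-equivariant if and only if there are transpositions $\tau_1,\dots,\tau_m$ of the $bN+2s$ qubits and real numbers $\theta_1,\dots,\theta_m$ such that
\begin{equation}
\prod_{r=1}^m e^{i\theta_r\mathcal T_H[\Pi(\tau_r)]}\,\ket\psi\ket\chi=(Q\ket\psi)\ket\chi
\end{equation}
for all $\ket\psi\in W$.
\end{theorem}

The idea is to store the intermediate spins of Proposition~\ref{pro:walk} in the ancillas. We prove the theorem in the next three subsections.

\subsection{Reduction to elementary steps}

Let $\vec\sigma_c$ be the Pauli vector at position $c$ of a block. Let $T$ range over the vector operators $\vec\sigma_c$ and $\vec\sigma_c\times\vec\sigma_d$ with $c\neq d$. For integer spins with $|j-j'|\le1$, not both zero, there is a nonzero vector operator $\kappa_{j'j}:D_j\to D_{j'}$, unique up to scale. We call
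\begin{equation}
\hat T\cdot\kappa_{j'j}:\ W\otimes D_j\to W\otimes D_{j'}
\end{equation}
an \emph{elementary step}. It is \emph{stationary} if $j=j'$.

\begin{proposition}\label{pro:elem}
The algebra $\A$ is spanned by $I$ and products of elementary steps that start and end at spin $0$, never exceed spin $s$, and are stationary only at spins $0<j<s$.
\end{proposition}

\begin{proof}
Write $\g=\bigoplus_S\g_S$, where $\g_S$ is spanned by the Pauli strings with support exactly $S$. Steps with entries in $\g_\emptyset$ act as scalars. For $S=\{c_1,\dots,c_w\}$, put $T_1=\vec\sigma_{c_1}$ and $T_r=\vec\sigma_{c_{r-1}}\times\vec\sigma_{c_r}$ for $r\ge2$. The nine operators
\begin{equation}
[(\vec\sigma_c\times\vec\sigma_d)^\alpha,\sigma_c^\gamma]
=2i\bigl(\sigma_c^\alpha\sigma_d^\gamma-\delta_{\alpha\gamma}\,\vec\sigma_c\cdot\vec\sigma_d\bigr)
\end{equation}
span $\g_{\{c,d\}}$. By induction, the $3^w$ nested commutators
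\begin{equation}
Y^{\boldsymbol\alpha}=[T_w^{\alpha_w},[\cdots,[T_2^{\alpha_2},T_1^{\alpha_1}]\cdots]]
\end{equation}
form a basis of $\g_S$ that transforms as $D_1^{\otimes w}$.

A step from $j$ to $j'$ with entries in $\g_S$ thus acts as $\sum_{\boldsymbol\alpha}\hat Y^{\boldsymbol\alpha}\otimes\Psi^{\boldsymbol\alpha}$, where $\Psi\in\Hom_G(D_1^{\otimes w}\otimes D_j,D_{j'})$. Expand $\hat Y^{\boldsymbol\alpha}$ into ordered products of the $\hat T_r^{\alpha_r}$. For each order, expand $\Psi$ in the basis obtained by coupling the $w$ vectors to $D_j$ in that order. The step becomes a linear combination of products of $w\le b$ elementary steps.

Apply this to Proposition~\ref{pro:walk}, where $j,j'\le b$. Reaching spin $h$ requires $(h-j)+(h-j')\le b$, so $2h\le3b$. A stationary step at $h$ uses one more move, so it requires $2h\le3b-1<2s$.
\end{proof}

\subsection{Elementary steps on the ancilla register}

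The ancilla space is $\bigoplus_{j=0}^sD_j\otimes K_j$. Since $s\ge2$, we have $\dim K_j\ge2$ for all $j<s$. Let $\fl$ now be the Lie algebra generated by $I$ and the twirled transpositions. We use the known theorem that the transpositions of a qubit register generate a Lie algebra containing $\bigoplus_j\fsl(K_j)$~\cite{kempe,marin,mlh}. Their sum gives the squared total ancilla spin $\vec S^{\,2}$, up to an additive constant. So $\fl$ contains both.

\begin{proposition}\label{pro:anc}
For $j,j'\le s$, the algebra $\fl$ contains $(\hat T\cdot\kappa_{j'j})\otimes B$ for every $B\in\Hom(K_j,K_{j'})$ if $j'=j\pm1$, and for every traceless $B$ if $0<j=j'<s$.
\end{proposition}

\begin{proof}
The transposition of qubits $p,q$ is $(I+\vec\sigma_p\cdot\vec\sigma_q)/2$. Let $\vec\eta$ be the Pauli vector of an ancilla. Twirling shows that $\fl$ contains $\hat{\vec\sigma}_c\cdot\vec\eta$ and the sum of $\vec\sigma_c\cdot\vec\sigma_d$ over blocks. Since $[\vec\sigma_c\cdot\vec\sigma_d,\vec\sigma_c]=2i\,\vec\sigma_c\times\vec\sigma_d$, it contains $\hat T\cdot\vec\eta$ for every $T$. By the Wigner--Eckart theorem,
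\begin{equation}
\hat T\cdot\vec\eta=\sum_{j,j'}(\hat T\cdot\kappa_{j'j})\otimes B_{j'j},
\end{equation}
where the $B_{j'j}$ depend only on the chosen ancilla.

Under commutation with $\vec S^{\,2}$, the term $j\to j+1$ has eigenvalue $2j+2$ and the term $j\to j-1$ has eigenvalue $-2j$. These numbers are distinct and nonzero. So each such term lies in $\fl$, as does the sum of the stationary terms.

For $j<s$, some ancilla has $B_{j+1,j}\ne0$. Otherwise the spins up to $j$ would span a proper subspace invariant under all ancilla Pauli operators. By Hermiticity, $B_{j,j+1}\ne0$ as well. The first claim follows because $\Hom(K_j,K_{j'})$ is irreducible under $\fsl(K_j)\oplus\fsl(K_{j'})$.

For $0<j<s$, the operator $\vec\eta\cdot\vec S$ acts on $D_j\otimes K_j$ as a multiple of $I\otimes B_{jj}$. It has two eigenvalues there, since the other ancillas can have either spin $j\pm\frac12$. Hence $B_{jj}$ is nonscalar. Commutators with $\fsl(K_j)$ remove the other stationary terms and produce every traceless $B$.
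\end{proof}

\subsection{Assembling the circuit}

\begin{proof}[Proof of Theorem~\ref{thm:exchange}]
The gates commute with $G$ and $H$, and $\ket\chi$ is fixed by both. So every $Q$ of the stated form is dual-equivariant.

For the converse, regard $\chi$ as a vector of $K_0$ and choose a unit vector $\chi'\in K_0$ orthogonal to it. Let $x=Y_t\cdots Y_1$ be a product from Proposition~\ref{pro:elem}, with spins $j_0,\dots,j_t$. Choose unit vectors $v_r\in K_{j_r}$ such that $v_0=\chi$, $v_r=\chi'$ whenever $r\ge1$ and $j_r=0$, and $v_r\perp v_{r-1}$ whenever $Y_r$ is stationary. This is possible because stationary steps occur only at spins $0<j<s$. By Proposition~\ref{pro:anc},
\begin{equation}
\widetilde Y_r=Y_r\otimes\ket{v_r}\bra{v_{r-1}}\in\fl .
\end{equation}
The range of each $\widetilde Y_r$ is orthogonal to $W\otimes\chi$, so $\widetilde Y_1\widetilde Y_r=0$. Nested commutators therefore reduce to products:
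\begin{equation}
[\widetilde Y_t,[\cdots,[\widetilde Y_2,\widetilde Y_1]\cdots]]
=x\otimes\ket{\chi'}\bra\chi .
\end{equation}
Also $\ket{\chi'}\bra\chi\in\fsl(K_0)$. Hence $x\otimes\ket{\chi'}\bra\chi\in\fl$ for every $x\in\A$. One more commutator, with $I\otimes\ket\chi\bra{\chi'}$, gives
\begin{equation}
\widetilde x=x\otimes\bigl(\ket\chi\bra\chi-\ket{\chi'}\bra{\chi'}\bigr)\in\fl .
\end{equation}

Write $Q=e^{ix}$ with $x\in\A$ Hermitian. Then $e^{i\widetilde x}$ acts as $Q$ on $W\otimes\chi$. Up to a global phase, it is a finite product of the allowed gates. We cancel that phase by first applying the exchange gate of one ancilla singlet, which multiplies $\ket\chi$ by $e^{-i\theta}$.
\end{proof}

\subsection{Comparison to other universality results}

The closest result to Theorem~\ref{thm:exchange} is due to Marvian, Liu, and Hulse~\cite{mlh}, who implement every rotation-invariant unitary with exchange gates and two ancillas. The use of ancillas to absorb unwanted phases goes back to that work and to Ref.~\cite{marvian}. Their gates address individual qubits and do not commute with $H$. We use more ancillas, but every one of our gates has both symmetries. The circuit is therefore equivariant for all values of its parameters, as a trainable model requires.

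The closest results to Theorem~\ref{thm:pair} concern permutation symmetry. For qubits, two-body gates are semi-universal~\cite{albertini,kazi}, and Ref.~\cite{dalessandro} develops a framework for qudits. These works use global single-site controls, which rotation symmetry excludes. Deliyannis and Marvian~\cite{dm1,dm2} treat permutations together with a $\mathrm U(1)$ symmetry, for qubits coupled to an oscillator. Without permutation symmetry, the semi-universality threshold is two sites for $\SU(2)$ on qubits~\cite{mlh} and three for $\SU(d)$ on qudits with $d\ge3$~\cite{hlm}. We know of no earlier threshold for block permutations combined with rotations.

\section{Conclusion and Discussion}

We replaced the many-body generator in the characterization of dual-equivariant unitaries by interactions whose size does not depend on the number of points. Twirled exchange interactions are exactly universal with $2\lceil3b/2\rceil$ ancillas. Without ancillas, the threshold for semi-universality on $N\ge6$ pairs is exactly four blocks. The parity behind the lower bound is conserved by the whole HyQuRP circuit, so chiral data require a change to that model.

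Three questions remain open. Our decompositions are finite, but we give no bound on their length. We do not claim that the number of ancillas is optimal. Finally, for $b\ge3$ we have only the upper bound of Theorem~\ref{thm:general}, and we do not know whether the threshold stays bounded as $b$ grows.

\appendix
\onecolumngrid

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{pro:walk}}

We first prove a recoupling statement in the spirit of Gordan's method for binary forms~\cite{olive}.

\medskip
\noindent\emph{Claim.} Let $k\ge1$ and $j,\ell_1,\dots,\ell_k\in\{0,1,\dots,b\}$. Every invariant $f\in D_j\otimes D_{\ell_1}\otimes\dots\otimes D_{\ell_k}$ is a sum of invariants, in each of which $D_j$ and one factor $D_{\ell_i}$ are coupled to a spin at most $b$.
\medskip

Put $t_i=j+\ell_i-b$. If some $t_i\le0$, every spin in $D_j\otimes D_{\ell_i}$ is at most $b$ and we are done. So assume $t_i\ge1$ for all $i$, and note that $t_i\le\min(j,\ell_i)$.

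Identify the tensor product with the sections of the line bundle $\mathcal L=\mathcal O(2j,2\ell_1,\dots,2\ell_k)$ on $(\mathbb P^1)^{k+1}$, whose factors we number $0,\dots,k$. Let $\delta_i$ be the determinant of the homogeneous coordinates of points $0$ and $i$. It is invariant under $\mathrm{SL}_2(\mathbb C)$. Let $\mathcal I$ be the ideal sheaf generated by $\delta_1^{t_1},\dots,\delta_k^{t_k}$.

In affine coordinates $x_0,\dots,x_k$, the invariant $f$ is translation invariant and has weight zero. It is therefore a homogeneous polynomial of degree $j+\sum_i\ell_i$ in the differences $x_i-x_0$. This degree exceeds $\sum_i(t_i-1)$, so each monomial is divisible by some $(x_i-x_0)^{t_i}$. The $\mathrm{SL}_2(\mathbb C)$-translates of the affine chart cover $(\mathbb P^1)^{k+1}$. Hence $f\in H^0(\mathcal I\otimes\mathcal L)$.

The $k$ sections $\delta_i^{t_i}$ vanish together only on the small diagonal, which has codimension $k$. Their Koszul complex is therefore exact:
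\begin{equation}
0\to\mathcal K_k\to\dots\to\mathcal K_1\to\mathcal I\otimes\mathcal L\to0 .
\end{equation}
Here $\mathcal K_p$ is a sum of line bundles indexed by the $p$-element subsets $S\subseteq\{1,\dots,k\}$. The summand for $S$ has degree $2j-\sum_{i\in S}t_i$ on factor $0$. On factor $i\ge1$ it has degree $2\ell_i$ or $2\ell_i-t_i$, which is nonnegative. By the K\"unneth formula, its cohomology vanishes in degrees two and higher. For $S=\{i,i'\}$ the degree on factor $0$ is $2b-\ell_i-\ell_{i'}\ge0$, so $H^1(\mathcal K_2)=0$ too.

Thus $H^{p-1}(\mathcal K_p)=0$ for all $p\ge2$. Splitting the complex into short exact sequences shows that $H^0(\mathcal K_1)\to H^0(\mathcal I\otimes\mathcal L)$ is surjective. So $f=\sum_i\delta_i^{t_i}f_i$, and averaging over $G$ makes each $f_i$ invariant. Multiplication by $\delta_i^{t_i}$ is an equivariant map
\begin{equation}
D_{j-t_i/2}\otimes D_{\ell_i-t_i/2}\to D_j\otimes D_{\ell_i},
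\end{equation}
whose image contains only spins up to $j+\ell_i-t_i=b$. This proves the claim.

We now show by induction on $k$ that, for $j\in\{0,\dots,b\}$, the space $(S^k(\g)\otimes D_j)^G$ is spanned by products of $k$ steps leading from $0$ to $j$ through spins in $\{0,\dots,b\}$. The case $k=0$ is clear. The $G$-module $\g$ is a sum of integer spins at most $b$. So the space is spanned by the images, under multiplication in $S(\g)$, of invariants of the kind in the claim.

An invariant in which $D_j$ and $D_{\ell_i}$ are coupled to spin $j'\le b$ is the contraction of an invariant in $D_{\ell_i}\otimes\Hom(D_{j'},D_j)$ with an invariant in $D_{j'}\otimes\bigotimes_{r\ne i}D_{\ell_r}$. Its image is a step from $j'$ to $j$ applied to an element of $(S^{k-1}(\g)\otimes D_{j'})^G$. This completes the induction, and $j=0$ gives the statement for $\Pol$. The same products formed in $U$ are invariant and have these leading terms, so they span $U^G$. \qed

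\subsection{Proof of Proposition~\ref{pro:assoc}}

The argument extends the known fact that the degree-six $\mathrm{SO}(3)$ invariant of $U(\mathfrak{su}(3))$ comes from a commutator of invariants of lower degree~\cite{judd}. Write $\equiv$ for equality in $\Pol$ modulo sums of products of invariants of positive degree. We show that each generator in Eq.~\eqref{eq:fft} of degree $d\ge5$ is $\equiv$ to a sum of Poisson brackets of invariants of degrees $2$ and $d-1$. Induction on the degree then shows that $U_4^G$ generates $U^G$, and Eq.~\eqref{eq:filtration} gives the proposition.

By Eq.~\eqref{eq:fft}, an invariant of total degree at least four in the vectors $a,\bar a,L$ is $\equiv0$. By the Cayley--Hamilton theorem, $\Tr R^m\equiv0$ for $m\ge4$ and $u\cdot R^mv\equiv0$ for $m\ge3$. Only the determinants remain. For $f\in\mathbb C[x_1,x_2,x_3]$, define $\langle u,v,w;f\rangle$ by linear extension of
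\begin{equation}
\langle u,v,w;x_1^ix_2^jx_3^k\rangle=\det(R^iu,R^jv,R^kw).
\end{equation}
We must treat homogeneous $f$ of degree at least two. Diagonalizing $R$ shows that multiplying $f$ by a symmetric polynomial multiplies the invariant by that polynomial in the eigenvalues of $R$. So $f$ matters only modulo the ideal $\mathcal J$ generated by the three elementary symmetric polynomials.

For $i,j\ge1$, the element $E_{ij}$ equals $R_{ij}$ plus a term linear in $L$. The invariant $h=\frac12\sum_{i,j\ge1}E_{ij}E_{ji}$ has zero bracket with $R$ and $L$, while
\begin{equation}
\{h,a_k\}=\sum_iE_{ki}a_i,\qquad\{h,\bar a_k\}=-\sum_iE_{ik}\bar a_i .
\end{equation}
The parts of these expressions that contain $L$ add a fourth vector to a determinant. With $c_a=1$, $c_{\bar a}=-1$ and $c_L=0$, it follows that
\begin{equation}\label{eq:hbracket}
\{h,\langle u,v,w;f\rangle\}\equiv\langle u,v,w;(c_ux_1+c_vx_2+c_wx_3)f\rangle .
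\end{equation}
Up to reordering the vectors, there are three cases.

\emph{Three distinct vectors.} For $(u,v,w)=(a,\bar a,L)$, the linear form in Eq.~\eqref{eq:hbracket} is $x_1-x_2$. Modulo this form and $\mathcal J$, we have $x_2=x_1$, $x_3=-2x_1$ and $3x_1^2=0$. Hence every $f$ of degree at least two is a multiple of $x_1-x_2$ modulo $\mathcal J$, and Eq.~\eqref{eq:hbracket} applies.

\emph{Two equal vectors.} If $u=v\ne w$, we may take $f$ antisymmetric in $x_1,x_2$. Modulo $\mathcal J$, we have $x_1+x_2=-x_3$ and $x_1x_2=x_3^2$. So $f$ reduces to a multiple of $(x_1-x_2)x_3^r$ with $r\ge1$. The linear form reduces to $(c_w-c_u)x_3\neq0$, and Eq.~\eqref{eq:hbracket} applies again.

\emph{Three equal vectors.} Now we may take $f$ totally antisymmetric, so only the Vandermonde polynomial survives modulo $\mathcal J$. It is a nonzero multiple of the antisymmetrization of $(x_1-x_2)x_3^2$.

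Let $u\in\{a,L\}$. Since $L$ has zero bracket with every invariant, $\{a\cdot u,\cdot\,\}$ acts on $\Pol$ as a nonzero multiple of the derivation $\partial=\sum_iu_i\{a_i,\cdot\,\}$. This derivation kills $a$, and it sends the entries of $R$ and $L$ to terms quadratic in the vectors. Moreover,
\begin{equation}
\partial\bar a_k=\sum_iu_i(E_{ik}-\delta_{ik}z)=(Ru)_k-zu_k+(\text{terms quadratic in the vectors}).
\end{equation}
Therefore
\begin{equation}
\partial\langle u,u,\bar a;(x_1-x_2)x_3\rangle\equiv\langle u,u,u;(x_1-x_2)x_3^2\rangle ,
\end{equation}
as required. For $u=\bar a$, we have $\{\bar a_i,a_k\}=\delta_{ik}z-E_{ki}$, and the same computation gives
\begin{equation}
\{\bar a\cdot\bar a,\langle\bar a,\bar a,a;(x_1-x_2)x_3\rangle\}\equiv-2\langle\bar a,\bar a,\bar a;(x_1-x_2)x_3^2\rangle .
\end{equation}
This covers all generators. \qed

\subsection{Proof of Proposition~\ref{pro:branch}}\label{app:branch}

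Put $p=\mu_1-\mu_2$ and $q=\mu_2-\mu_3$. Elliott's rule~\cite{elliott} lists the spins in $\mathcal V^\mu$, with multiplicity, as follows. Let $K$ run over the nonnegative numbers $\min(p,q),\min(p,q)-2,\dots$. Each $K>0$ contributes the spins $K,K+1,\dots,K+\max(p,q)$. The value $K=0$ contributes the nonnegative spins $\max(p,q),\max(p,q)-2,\dots$. We use three consequences.
\begin{itemize}
\item Spin $0$ occurs exactly when $p$ and $q$ are both even. Spin $1$ occurs exactly when they are not both even.
\item The largest spin is $p+q$, and it occurs once. If $pq>0$, every spin from $2$ to $p+q$ occurs.
\item If $\min(p,q)\le1$, no spin occurs twice. If $\min(p,q)=1$, the spins are $1,\dots,p+q$.
\end{itemize}
Let $\Lambda$ be the set of $\mu$ that interlace $\lambda$ and contain spin $J$. It is nonempty by assumption, so $J\le\lambda_1-\lambda_4$.

(i) Let $d=\lambda_2-\lambda_3$. If $J\ge d$, start from $\mu=(\lambda_2,\lambda_2,\lambda_3)$. In unit steps, first raise $\mu_1$ to $\lambda_1$ and then lower $\mu_3$ to $\lambda_4$, stopping as soon as $\mu_1-\mu_3=J$. At that point $J$ is the largest spin, and $\mu_3=\lambda_3$ or $\mu_1=\lambda_1$.

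If $1\le J<d$, take $\mu=(\lambda_2,\lambda_3+1,\lambda_3)$, for which $(p,q)=(d-1,1)$. If $J=0$ and $d$ is even, take $\mu=(\lambda_2,\lambda_3,\lambda_3)$. If $J=0$ and $d$ is odd, the elements of $\Lambda$ have even $\mu_1-\mu_3$, so $\lambda_1>\lambda_2$ or $\lambda_3>\lambda_4$. Take $(\lambda_2+1,\lambda_3,\lambda_3)$ in the first case and $(\lambda_2,\lambda_2,\lambda_3-1)$ in the second. Each choice has the required properties.

(ii) If $z$ is scalar, all elements of $\Lambda$ have the same size $|\mu|$. By (i), it suffices to show that $\Lambda$ has only one element. Suppose that $\mu\ne\mu'$ both lie in $\Lambda$. We find an element of $\Lambda$ of a different size.

If $J=0$, all entries of $\mu$ and $\mu'$ have the parity of $|\mu|=|\mu'|$. Their entrywise maximum then lies in $\Lambda$ and has larger size.

Let $J\ge1$. After exchanging $\mu$ and $\mu'$ if necessary, there are indices $r<t$ with $\mu_r<\mu'_r$ and $\mu_t>\mu'_t$. Writing $e_1,e_2,e_3$ for the unit vectors, both $\mu+e_r$ and $\mu-e_t$ interlace $\lambda$. Their difference $e_r+e_t$ is not constant modulo two, so at least one of them has entries of both parities. This settles $J=1$.

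Let $J\ge2$. If $(r,t)=(1,2)$, then $q>0$, and $\mu+e_1$ has positive labels $(p+1,q)$. If $(r,t)=(2,3)$, then $p>0$, and $\mu-e_3$ has positive labels $(p,q+1)$. If $(r,t)=(1,3)$, use $\mu+e_1$ when $q>0$, and otherwise use $\mu-e_3$, noting that then $p\ge J>0$. In each case the new labels are positive with sum greater than $J$, so the new weight lies in $\Lambda$. This is the required contradiction. \qed

\end{document}
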